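\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{contribution}{Contribution}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Modified Loss of Momentum Gradient Descent:\\Large Step Sizes and the Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CS} proved that, for a small step size $h$, gradient descent with heavy-ball momentum (HB) is plain gradient descent with a modified loss on an attractive invariant manifold. The known results of this kind stop at $h\|\nabla^2L\|=(1-\sqrt\beta)^2$, far below the stability limit $2(1+\beta)$. We remove this restriction. Suppose that $h\nabla^2L$ is bounded by an arbitrary constant and varies by at most $\eps$ over any admissible step. Then one modified loss reproduces the updates of all HB trajectories with admissible steps, up to a geometrically decaying transient and an error $O(e^{-c/\eps})$, for every $c<1-\beta+\sqrt\beta\ln\beta$. No convexity, analyticity or spectral gap is assumed, and the constants do not depend on the dimension. The exponent is optimal, even among all memoryless iterations. If the spectrum of the Hessian stays away from two numbers, only the transient remains. This recovers the small step size representation and extends it to valleys at every stable step size. In the stable range and at its edge, we also construct a modified loss whose gradient descent trajectories track those of HB with exponential accuracy.
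\end{abstract}

\tableofcontents

\section{Introduction}

The heavy-ball method (HB) of \citet{Polyak} adds momentum to gradient descent (GD). For a loss $L$ on $\R^d$, a step size $h>0$ and a fixed momentum parameter $\beta\in(0,1)$, it is the iteration
\begin{equation}\label{eq:hb}
v^{(n+1)}=\beta v^{(n)}-\nabla L(\theta^{(n)}),\qquad \theta^{(n+1)}=\theta^{(n)}+hv^{(n+1)}.
\end{equation}
Through $v^{(n)}$, the method remembers all earlier gradients. The main theorem of \citet{CS} says that, for small $h$, this memory amounts to a change of the loss.

We extend that theorem to step sizes that are not small, with four results. First, HB is GD with a modified loss up to an exponentially small error whenever the Hessian changes slowly from one step to the next. Second, the exponent in this error is optimal. Third, a spectral gap makes the representation exact. Finally, up to the edge of stability, the modified loss can be chosen so that its GD trajectories follow those of HB for a long time.

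\subsection{HB is GD Beyond the Small Step Size Threshold}

Starting from the invariant manifold of \citet{KS}, \citet[Section~2.1]{CS} proved the following. Assume that $\nabla L$, $\nabla^2L$, $\nabla^3L$ are bounded, that $\nabla^3L$ is Lipschitz, and that $h$ is small. Then there is a loss $L_h$ whose GD map
\begin{equation}\label{eq:F}
F_h(\theta):=\theta-\frac{h}{1-\beta}\nabla L_h(\theta)
\end{equation}
agrees with HB on an invariant graph $v=V_h(\theta)$ over $\R^d$. The graph is exponentially attractive, in the sense that the defect
\begin{equation}\label{eq:defect}
\theta^{(n+1)}-F_h(\theta^{(n)})=h\beta\bigl(v^{(n)}-V_h(\theta^{(n)})\bigr),\qquad V_h:=\frac1\beta\Bigl(\nabla L-\frac{\nabla L_h}{1-\beta}\Bigr),
\end{equation}
decays geometrically along every trajectory.

The natural limit of this statement is $h\|\nabla^2L\|\le s_\beta$, where
\[
s_\beta:=(1-\sqrt\beta)^2 .
\]
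For periodic losses, \citet[Theorem~B]{KMW} obtain an attractive $C^1$ invariant gradient graph when $h\|\nabla L\|_{C^1}\le s_\beta$, and \citet{HLW} show that this constant is optimal for $C^1$ graphs; see \citet{SW} for the destruction of invariant graphs. The same constant is sharp for the step-dependent losses of \citet[Section~2.2]{CS}. Just above it, the orbits of a scalar quadratic loss spiral, and there is no smooth invariant graph. However, HB is stable on convex quadratics for $h\|\nabla^2L\|<2(1+\beta)$, and full-batch training is observed to operate near this limit \citep{Cohen}. For $\beta=0.9$, the two thresholds are about $0.0026$ and $3.8$.

We give up the invariant graph and bound the defect \eqref{eq:defect} directly. The small parameter is then the change of $h\nabla^2L$ over one step, and $h\nabla^2 L$ itself need only be bounded. Put
\[
c_\beta:=1-\beta+\sqrt\beta\,\ln\beta>0 .
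\]

\begin{contribution}
Let $h\|\nabla^2L\|\le\Lambda$ with $\Lambda$ arbitrary, and let $h\nabla^2L$ vary by at most $\eps$ over distance $r$. For each $c<c_\beta$, Theorem~\ref{th:main} gives one loss $L_h$, with Lipschitz gradient, such that every HB trajectory with steps of length at most $r$ satisfies
\[
\|\theta^{(n+1)}-F_h(\theta^{(n)})\|\le Cr\bigl(e^{-cn/s_\beta}+e^{-c/\eps}\bigr),\qquad C=C(\beta,\Lambda,c).
\]
\end{contribution}

The theorem also allows the ball of radius $r$ to be replaced by a convex set of steps. In that form its exponent cannot be improved.

\begin{contribution}
For every $\Lambda>s_\beta$ and $c>c_\beta$, Theorem~\ref{th:lower} constructs two trajectories with infinite past that meet at one point and then move to points at least $e^{-c/\eps}$ apart. Thus no memoryless iteration, of gradient form or not, has a better exponent than $c_\beta$.
\end{contribution}

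\subsection{Exact Representation at Large Step Sizes}

In the lower bound, an eigenvalue of $h\nabla^2L$ drifts through the whole interval $(0,s_\beta)$. A narrow spectral gap in this interval, together with a matching one below $2(1+\beta)$, removes the term $e^{-c/\eps}$.

\begin{contribution}
Under such a gap, Theorem~\ref{th:exact} shows that the defect decays geometrically to zero. HB is then exactly GD on every invariant set with short steps, and $L_h$ is given there by an explicit series. Corollary~\ref{cor:small} recovers the small step size representation assuming only two bounded derivatives. Corollary~\ref{cor:valley} gives it on the attractive invariant manifold of a valley, for every stable step size.
\end{contribution}

\subsection{Trajectory Approximation}

Large step sizes have been studied through other reduced models. \citet{Lu} prove that HB tracks a one-dimensional valley floor almost up to the stability limit. They assume an eigenvalue gap and a small third derivative, and their error is polynomial in the small parameters. \citet{RC} derive continuous-time models of HB at the edge of stability. We compare HB with GD itself.

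\begin{contribution}
Theorem~\ref{th:track} gives, without a spectral gap, a modified loss for which $F_h$ is almost nonexpansive. Corollary~\ref{cor:stable} verifies its assumptions for every stable step size and every initialization at rest in a sufficiently low sublevel set. There, after $1/\eps$ initial steps, GD with the loss $L_h$ follows HB with exponentially small error for order $\eps^{-3/2}$ steps.
\end{contribution}

\subsection{Organization}

Section~\ref{sec:approx} states the main bound and its optimality. Section~\ref{sec:exact} contains the exact representations, and Section~\ref{sec:track} the trajectory bounds. The main text explains the arguments and where their ingredients come from. Complete proofs are in the Appendix.

\subsection{Technical Background and Notation}

Norms are Euclidean (operator) norms, and $B_r$ is the closed ball of radius $r$ centered at $0$.

\begin{assumption}\label{as}
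The set $\cD\subseteq\R^d$ is open and convex, $L\in C^2(\cD)$, and $K\subseteq B_r$ is convex. The numbers $r,\Lambda,\eps$ are positive, $h\|\nabla^2L\|\le\Lambda$ on $\cD$, and
\[
h\|\nabla^2L(\theta)-\nabla^2L(\theta')\|\le\eps\qquad\text{whenever }\theta,\theta'\in\cD,\ \theta-\theta'\in K .
\]
\end{assumption}

For a $D_3$-Lipschitz Hessian one can take $K=B_r$ and $\eps=hD_3r$.

\begin{definition}
A \emph{run of length $n\ge0$ in $\cU\subseteq\cD$} is a solution $(\theta^{(k)},v^{(k)})_{k=0}^{n+1}$ of \eqref{eq:hb} with $\theta^{(0)},\dots,\theta^{(n)}\in\cU$ and $hv^{(0)},\dots,hv^{(n+1)}\in K$. Its \emph{action} is the moving average
\[
\cS^{(n)}:=(1-\beta)\sum_{k=0}^{n-1}\beta^k\Bigl[L(\theta^{(n-k)})-\frac{\beta h}{2}\|v^{(n-k)}\|^2\Bigr]+\beta^nL(\theta^{(0)}).
\]
A function $L_h\in C^1(\R^d)$, with GD map \eqref{eq:F}, \emph{represents the run with accuracy $\delta$} if
\[
\|\theta^{(n+1)}-F_h(\theta^{(n)})\|\le r\delta\qquad\text{and}\qquad h\,|L_h(\theta^{(n)})-\cS^{(n)}|\le r^2\delta^2 .
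\]
\end{definition}

For $s\le s_\beta$, the larger multiplier of HB in a direction where $h\nabla^2L$ has eigenvalue $s$ is
\[
\lambda(s):=\tfrac12\Bigl(1+\beta-s+\sqrt{(1+\beta-s)^2-4\beta}\Bigr),\qquad\text{so that}\quad \lambda(s)+\frac{\beta}{\lambda(s)}=1+\beta-s .
\]
This function is decreasing and concave, with $\lambda(0)=1$ and $\lambda(s_\beta)=\sqrt\beta$. We write $\ell(s):=-\ln\lambda(s)$. Substituting $t=\lambda(s)$ and integrating by parts gives
\[
\int_0^{s_\beta}\ell(s)\,ds=\int_{\sqrt\beta}^1\Bigl(1-\frac{\beta}{t^2}\Bigr)\ln\frac1t\,dt=c_\beta .
\]

\section{Approximation at Any Step Size}\label{sec:approx}

\subsection{Main Bound}

\begin{theorem}[HB is GD up to an exponentially small error]\label{th:main}
Fix $\beta\in(0,1)$, $\Lambda>0$ and $c\in(0,c_\beta)$. There is $C=C(\beta,\Lambda,c)$ with the following property. Under Assumption~\ref{as}, there exists $L_h\in C^1(\R^d)$ such that $F_h$ is $C$-Lipschitz and, for every $n\ge0$, $L_h$ represents every run of length $n$ in $\cD$ with accuracy
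\[
C\bigl(e^{-cn/s_\beta}+e^{-c/\eps}\bigr).
\]
\end{theorem}

The loss $L_h$ depends neither on the run nor on $n$, and $C$ does not depend on $d$, $h$, $r$ or $\eps$. The full argument is in Appendix~\ref{app:main}.

\subsubsection*{Proof Sketch}

Take two runs, and let $y_k$ be the difference of their positions $k$ steps before the end. It solves $y_{k-1}+\beta y_{k+1}=A_ky_k$, where the matrices $A_k$ are symmetric and change by at most $\eps$ per step.

The first step is to show that $\beta^{k/2}\|y_k\|$ decays geometrically, with a prefactor bounded by $\|y_0\|$ plus a very small term (Lemma~\ref{lem:sep}). We use an energy estimate with a logarithmically convex weight, in the tradition of Carleman estimates and of \citet{AN}. The successive ratios of the weight are $\lambda(s_0-k\eps)$, with $s_0$ close to $s_\beta$. They move through the spectrum exactly as fast as the eigenvalues can, which makes the energy monotone without a gap. Their product is close to $e^{-c_\beta/\eps}$ on the logarithmic scale.

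The second step uses the variational structure of HB. The action is the discounted action familiar from conformally symplectic dynamics \citep{MS}. Its difference between two runs telescopes, leaving the final step as a derivative and a remainder of order $\sum_k\beta^k\|y_k\|^2$ (Lemma~\ref{lem:action}). The first step controls this remainder.

Thus the actions and final steps of all runs nearly satisfy Whitney's compatibility conditions. The third step interpolates them by one function (Lemma~\ref{lem:ext}). We use the convex envelope construction of \citet{ALM}, with a tolerance at each point; see also the proof of Ilmanen's insertion lemma by \citet{FZ}. Passing from approximate pairwise bounds to a global Lipschitz object is an idea from the theory of approximate inertial manifolds \citep{FMT,PR}.

\subsection{Optimality of the Exponent}

\begin{theorem}[Memory that cannot be removed]\label{th:lower}
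Fix $\beta\in(0,1)$, $\Lambda>s_\beta$ and $c>c_\beta$. For every sufficiently small $\eps$, there are a smooth loss on $\cD=\R\times(-1,1)$ and a set $K$ satisfying Assumption~\ref{as} with $h=r=1$, such that the following holds. For every $n$, two runs of length $n$ have the same $\theta^{(n)}$, while their values of $\theta^{(n+1)}$ are at least $e^{-c/\eps}$ apart. In addition, $\|\nabla^3L\|\le2\eps$ on $\cD$.
\end{theorem}

Any map of $\theta^{(n)}$ alone, even one depending on $n$, has defect at least $e^{-c/\eps}/2$ on one of these runs. The last assertion shows that, in the special case $K=B_r$, $\eps=hD_3r$, the exponent is still optimal up to a factor of $2$. The proof is in Appendix~\ref{app:lower}. A trajectory moves at almost constant speed along a valley whose walls slowly steepen. Once the transverse motion becomes oscillatory, the trajectory crosses the valley floor, where it meets its mirror image.

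\section{Exact Representations}\label{sec:exact}

\subsection{A Spectral Gap Removes the Error}

Spectral gap conditions are standard for inertial manifolds \citep{Zelik}. The one below is pointwise and is needed only where the runs go. The eigenspaces may rotate, and the gap may be as narrow as a multiple of $\sqrt\eps$.

\begin{theorem}\label{th:exact}
Fix $\beta\in(0,1)$, $\Lambda>0$ and $\rho\in(\sqrt\beta,1)$. There are $C,c_0>0$, depending only on $\beta,\Lambda,\rho$, with the following property. Let Assumption~\ref{as} hold with $K=B_r$, and let $\kappa\in(0,1]$ satisfy $\eps\le c_0\kappa^2$. Suppose that at each point of $\cU\subseteq\cD$ the spectrum of $h\nabla^2L$ is at distance at least $2\kappa$ from both
\begin{equation}\label{eq:gap}
(1-\rho)(1-\beta/\rho)\qquad\text{and}\qquad(1+\rho)(1+\beta/\rho).
\end{equation}
Then there exists $L_h\in C^1(\R^d)$ such that $F_h$ is $C$-Lipschitz and, for every $n\ge0$, $L_h$ represents every run of length $n$ in $\cU$ with accuracy $C(n+1)\rho^n$.
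\end{theorem}

The proof is that of Theorem~\ref{th:main} with a geometric weight, and the two are given together.

Let $\cM$ be the set of states of the trajectories indexed by all of $\mathbb Z$ that stay in $\cU\times B_{r/h}$. This is the largest invariant subset of $\cU\times B_{r/h}$. Letting $n\to\infty$ in the theorem shows that, on $\cM$, \emph{HB is exactly GD}:
\begin{align}
\theta^{(n+1)}&=\theta^{(n)}-\frac{h}{1-\beta}\nabla L_h(\theta^{(n)}),\label{eq:exact}\\
L_h(\theta^{(n)})&=(1-\beta)\sum_{k=0}^\infty\beta^k\Bigl[L(\theta^{(n-k)})-\frac{\beta h}{2}\|v^{(n-k)}\|^2\Bigr].\label{eq:series}
\end{align}
The series converges because $L$ has bounded increments along such trajectories. By \eqref{eq:defect}, $\cM$ lies in the graph of the Lipschitz map $V_h$, and runs in $\cU$ approach this graph exponentially fast. For smooth invariant manifolds, lying in a gradient graph is related to isotropy, studied by \citet{AF}. Here $\cM$ need not be a manifold.

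\begin{remark}
Near a critical point $\theta_*$ of a $C^2$ loss, the assumptions hold for \emph{every} $h$. Choose $\rho$ so that the numbers \eqref{eq:gap} miss the finitely many eigenvalues of $h\nabla^2L(\theta_*)$, and then take $r$ and the ball $\cU=\cD$ around $\theta_*$ small. This includes saddles, and minima at or beyond the edge of stability.
\end{remark}

\subsection{HB is GD on Attractive Invariant Manifolds}

The following two corollaries are proved in Appendix~\ref{app:cor}. For small $h$, the set $\cM$ is the whole graph.

\begin{corollary}[Small step sizes]\label{cor:small}
Let $L\in C^2(\R^d)$ satisfy $\|\nabla L\|\le D_1$ and $\|\nabla^2L\|\le D_2$, and let $hD_2$ be below a positive constant depending only on $\beta$. Then there is $L_h$ with Lipschitz gradient such that the graph of $V_h$ over $\R^d$ is invariant, \eqref{eq:exact} and \eqref{eq:series} hold on it, and every HB trajectory satisfies
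\[
\|v^{(n)}-V_h(\theta^{(n)})\|\le\Bigl(\frac{\beta}{\lambda(hD_2)}\Bigr)^n\|v^{(0)}-V_h(\theta^{(0)})\| .
\]
\end{corollary}

The rate is $\beta(1+hD_2/(1-\beta)+O(h^2))$, as in \citet{CS}. Under their assumptions the two modified losses agree up to a constant. Indeed, their manifold consists of two-sided trajectories with bounded $v$, and these satisfy $\|v\|\le D_1/(1-\beta)$, which is the bound defining $\cM$ in the proof. For larger $h$, the attractive manifold may have lower dimension.

\begin{corollary}[Valleys, at every stable step size]\label{cor:valley}
Let $L_0,L_1\in C^\infty(\R^d)$, and let $Z$ be a compact connected smooth submanifold without boundary consisting of critical points of $L_0$. Assume that the eigenvalues of $h\nabla^2L_0$ on the normal spaces of $Z$ lie in $(0,2(1+\beta))$. For all small $|\eta|$, HB with the loss $L=L_0+\eta L_1$ has an invariant $C^1$ manifold, diffeomorphic and close to $Z\times\{0\}$, that attracts a neighborhood exponentially. On it, \eqref{eq:exact} and \eqref{eq:series} hold for some $L_h\in C^1(\R^d)$ with Lipschitz gradient.
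\end{corollary}

\section{Matching the Trajectories}\label{sec:track}

A small defect yields a long-time trajectory bound if $F_h$ does not amplify errors. GD with step size $h/(1-\beta)$ on the original loss is unstable once $h\nabla^2L$ has an eigenvalue above $2(1-\beta)$. The modified loss can be chosen to avoid this instability.

\begin{theorem}\label{th:track}
Fix $\beta$, $\Lambda$ and $c\in(0,c_\beta)$. Let $\nabla^2L$ be $D_3$-Lipschitz on $\cD$, and let Assumption~\ref{as} hold with $K=B_r$ and $\eps=hD_3r$. Let $\sqrt\eps\le\nu\le1$, and suppose that for all $\theta,\theta'\in\cU\subseteq\cD$
\begin{equation}\label{eq:nu}
-\nu I\preceq h\nabla^2L(\theta)\preceq\bigl(2(1+\beta)+\nu\bigr)I,\qquad h|L(\theta)-L(\theta')|\le\nu^3r^2/\eps^2 .
\end{equation}
Then there exists $L_h\in C^1(\R^d)$ that represents every run of length at least $1/\eps$ in $\cU$ with accuracy $Ce^{-c/\eps}$, and such that $F_h$ is $(1+C\nu)$-Lipschitz. Consequently, for $n\ge1/\eps$ and $j\ge1$, every run of length at least $n+j$ in $\cU$ satisfies
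\begin{equation}\label{eq:track}
\|\theta^{(n+j)}-F_h^{\,j}(\theta^{(n)})\|\le Crj\exp(C\nu j-c/\eps).
\end{equation}
Here $C=C(\beta,\Lambda,c)$, and $F_h^{\,j}$ is the $j$th iterate of $F_h$.
\end{theorem}

In particular, the eigenvalues of $\frac{h}{1-\beta}\nabla^2L_h$ lie in $[-C\nu,2+C\nu]$ almost everywhere. The proof, in Appendix~\ref{app:track}, uses the fact that the interpolation lemma loses nothing in the Lipschitz constant. In the stable range, no assumption on the trajectory beyond its initialization is needed.

\begin{corollary}[The stable range]\label{cor:stable}
Let $L\in C^2(\R^d)$ be bounded below, with $D_3$-Lipschitz Hessian ($D_3>0$) and $h\|\nabla^2L\|\le2(1+\beta)-\kappa$, where $\kappa\in(0,1]$. For $\Delta>0$ put $r=\sqrt{8h\Delta/\kappa}$ and $\eps=hD_3r$, and assume $\eps\le(1-\beta)\kappa^2/40$. Then every trajectory with
\[
v^{(0)}=0,\qquad L(\theta^{(0)})\le\inf L+\Delta
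\]
has $h\|v^{(n)}\|\le r$ for all $n$. For each $c\in(0,c_\beta)$, one loss $L_h$ satisfies \eqref{eq:track} for all these trajectories, all $n\ge1/\eps$ and all $j\ge1$, with $\nu=5\sqrt\eps$ and $C=C(\beta,c)$.
\end{corollary}

\section{Concluding Remarks}

The description of HB as GD with a modified loss remains valid above the threshold $(1-\sqrt\beta)^2$. It is exact on invariant sets under a spectral gap. Without a gap, the worst-case error that persists is $r\exp(-(c_\beta+o(1))/\eps)$.

This generality has costs. The modified loss is only shown to have a Lipschitz gradient, whereas the stronger assumptions of \citet{CS} give a Lipschitz Hessian. It depends on the admissible set of steps and is not unique away from the runs. Since $c_\beta\sim(1-\beta)^3/24$ as $\beta\to1$, large momentum requires a very slowly varying Hessian; Theorem~\ref{th:lower} shows that this dependence of the exponent is unavoidable. Mini-batch HB is not treated here.

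\appendix

\section{Proof of Theorems~\ref{th:main} and~\ref{th:exact}}\label{app:main}

\subsection{Setup}

Replace $L$ by $hr^{-2}L(r\,\cdot)$, $\theta$ by $\theta/r$, and $v$ by $hv/r$. This preserves \eqref{eq:hb}, $\Lambda$, $\eps$, accuracies and the Lipschitz constant of $F_h$. So we may assume $h=r=1$. We may also assume that runs exist. The letter $C$ denotes constants with the dependence allowed in the theorem being proved.

Index a run $\xi$ of length $n$ backward: put $x_k=\theta^{(n-k)}$ and $u_k=v^{(n-k)}$ for $-1\le k\le n$, and $x_{n+1}=x_n-u_n$. Then $u_k=x_k-x_{k+1}\in K$ and
\begin{equation}\label{eq:grad}
\nabla L(x_k)=\beta u_k-u_{k-1},\qquad\|\nabla L(x_k)\|\le2\qquad(0\le k\le n).
\end{equation}
Let $\xi'$ be a second run, of length $n'$, and put $y_k=x_k-x_k'$. Consecutive $y_k$ differ by at most $2$ in norm. For $0\le k\le\min\{n,n'\}$, \eqref{eq:grad} gives
\begin{equation}\label{eq:lin}
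y_{k-1}+\beta y_{k+1}=A_ky_k,\qquad A_k:=(1+\beta)I-\int_0^1\nabla^2L\bigl(tx_k+(1-t)x_k'\bigr)\,dt .
\end{equation}
These matrices are symmetric and $\|A_k\|\le2+\Lambda$. Since $tu_k+(1-t)u_k'\in K$, they satisfy $\|A_{k+1}-A_k\|\le\eps$.

We use one of two choices of weights.
\begin{itemize}
\item[(W1)] For Theorem~\ref{th:main}, fix $s_0\in(0,s_\beta)$ with $c_1:=\int_0^{s_0}\ell>c$. Put $N=\lfloor s_0/\eps\rfloor$, $m=\min\{n,n',N\}$ and $\lambda_k=\lambda(s_0-k\eps)$.
\item[(W2)] For Theorem~\ref{th:exact}, where both runs are in $\cU$, put $m=\min\{n,n'\}$ and $\lambda_k=\rho$.
\end{itemize}
In both cases $\sqrt\beta<\lambda_0\le\dots\le\lambda_m\le1$, and $\lambda_0$ depends only on the fixed parameters. Define
\[
\tau:=\sqrt\beta/\lambda_0<1,\qquad\omega_k:=\lambda_0\cdots\lambda_{k-1}\quad(\omega_0=1),\qquad B:=\|y_0\|+(m+1)\omega_m .
\]
Note that $\beta^{m/2}\le\omega_m\le B$. Under (W1), since $\ell$ is increasing,
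\[
-\ln\omega_m=\sum_{k<m}\ell(s_0-k\eps)\ge\frac1\eps\int_{s_0-m\eps}^{s_0}\ell\ge\frac{mc_1}{s_0}.
\]
Because $c_1>c$, it follows that
\begin{equation}\label{eq:omega}
(m+1)\omega_m\le Ce^{-cm/s_0},\qquad\text{and}\qquad e^{-cN/s_0}\le Ce^{-c/\eps}.
\end{equation}

\subsection{Three Lemmas}

\begin{lemma}[Runs separate slowly in the past]\label{lem:sep}
Under (W1), and under (W2) with $c_0$ small enough,
\[
\|y_{-1}\|\le CB,\qquad\beta^{k/2}\|y_k\|\le C(k+1)\tau^kB\quad(0\le k\le m+1).
\]
\end{lemma}

\begin{proof}
If $m=0$, then $B=\|y_0\|+1$ and the claim is immediate. Let $m\ge1$. Put $w_k=\omega_ky_k$ for $0\le k\le m+1$. For $1\le k\le m$, put
\[
z_k=w_{k+1}-w_{k-1},\qquad b_k=\lambda_{k-1}+\frac{\beta}{\lambda_k},\qquad\gamma_k=\frac12\Bigl(\lambda_{k-1}-\frac{\beta}{\lambda_k}\Bigr).
\]
Then $\gamma_k\ge\gamma:=(\lambda_0-\beta/\lambda_0)/2>0$. Multiplying \eqref{eq:lin} by $\omega_k$ gives
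\begin{equation}\label{eq:w}
A_kw_k=\lambda_{k-1}w_{k-1}+\frac{\beta}{\lambda_k}w_{k+1}=\frac{b_k}{2}(w_{k-1}+w_{k+1})-\gamma_kz_k .
\end{equation}
Let $Q_k(p,q)=\frac{b_k}2(\|p\|^2+\|q\|^2)-\ip{A_kp}{q}$. Take the scalar product of \eqref{eq:w} with $z_k$. By the symmetry of $A_k$,
\[
Q_k(w_k,w_{k+1})-Q_k(w_{k-1},w_k)=\gamma_k\|z_k\|^2 .
\]
Also, $Q_{k+1}(p,q)-Q_k(p,q)\ge\frac12(b_{k+1}-b_k-\eps)(\|p\|^2+\|q\|^2)$. At the two ends we have
\[
Q_1(w_0,w_1)\ge\tfrac{\lambda_0}4\|w_1\|^2-C\|y_0\|^2,\qquad\|w_m\|,\|w_{m+1}\|\le\omega_m\bigl(\|y_0\|+2(m+1)\bigr)\le2B,
\]
so $Q_m(w_m,w_{m+1})\le CB^2$. Summing over $k$ yields
\begin{equation}\label{eq:carleman}
\frac{\lambda_0}4\|w_1\|^2+\gamma\sum_{k=1}^m\|z_k\|^2+\frac12\sum_{k=1}^{m-1}(b_{k+1}-b_k-\eps)\bigl(\|w_k\|^2+\|w_{k+1}\|^2\bigr)\le CB^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\|w_1\|^2+\sum_{k=1}^m\|z_k\|^2\le CB^2 .
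\end{equation}
This suffices. Indeed, it gives $\|w_k\|\le C(k+1)B$, and $\omega_k\ge\lambda_0^k$ gives the bound on $y_k$. The bound on $y_{-1}$ follows from \eqref{eq:lin} with $k=0$.

\emph{Case (W1).} Here $b_k=(1+\beta-s_0+k\eps)-(\lambda_k-\lambda_{k-1})$. The increments $\lambda_k-\lambda_{k-1}$ are nonincreasing because $\lambda(\cdot)$ is concave. Hence $b_{k+1}-b_k\ge\eps$, and \eqref{eq:carleman} implies \eqref{eq:claim}.

\emph{Case (W2).} Here $b_k=b:=\rho+\beta/\rho$, and the numbers \eqref{eq:gap} are $1+\beta\mp b$. Fix an integer $R\ge8/(1-\rho^2)$ and take $c_0\le1/R$. We show that
\begin{equation}\label{eq:coercive}
\kappa\|w_k\|\le C\bigl(\|z_k\|+\|z_{k+1}\|\bigr)\qquad(1\le k\le m-1).
\end{equation}
If $\|y_k\|\ge R$, this follows from
\[
\|z_k\|=\rho^{k-1}\|\rho^2y_{k+1}-y_{k-1}\|\ge\rho^{k-1}\bigl((1-\rho^2)\|y_k\|-4\bigr)\ge\tfrac12(1-\rho^2)\|w_k\| .
\]
If $\|y_k\|<R$, then $A_k$ is within $R\eps\le\kappa$ of $(1+\beta)I-\nabla^2L(x_k)$. So its spectrum is at distance at least $\kappa$ from $\pm b$. By \eqref{eq:w}, $A_kw_k=bw_{k+1}-\rho z_k$ and $A_{k+1}w_{k+1}=bw_k+(\beta/\rho)z_{k+1}$. Therefore
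\[
(A_k\mp bI)(w_k\pm w_{k+1})=-\rho z_k\pm\Bigl(\frac\beta\rho z_{k+1}-(A_{k+1}-A_k)w_{k+1}\Bigr).
\]
Using both signs, we obtain
\[
\kappa\max\{\|w_k\|,\|w_{k+1}\|\}\le\|z_k\|+\|z_{k+1}\|+\eps\|w_{k+1}\| .
\]
Since $\eps\le\kappa/2$, this proves \eqref{eq:coercive}. The last term on the left of \eqref{eq:carleman} is therefore at least
\[
-\eps\sum_{k=1}^m\|w_k\|^2\ge-Cc_0\sum_{k=1}^m\|z_k\|^2-4B^2,
\]
with $C$ independent of $c_0$. Choosing $Cc_0\le\gamma/2$ gives \eqref{eq:claim}.
\end{proof}

For $0\le l\le n$ put
\[
S_l(\xi):=\sum_{k<l}\beta^k\Bigl[L(x_k)-\frac\beta2\|u_k\|^2\Bigr]+\frac{\beta^l}{1-\beta}L(x_l),
\]
so that $S_n(\xi)=\cS^{(n)}/(1-\beta)$. With $\bar u_k=(u_k+u_k')/2$, define
\begin{align*}
\Xi&:=S_n(\xi)-S_{n'}(\xi')+\ip{\bar u_{-1}}{y_0},\\
T_k&:=L(x_k)-L(x_k')-\tfrac12\ip{\nabla L(x_k)+\nabla L(x_k')}{y_k}.
\end{align*}
The number $T_k$ is the error of the trapezoidal rule. Thus $|T_k|\le\Lambda\|y_k\|^2/2$, and $|T_k|\le D_3\|y_k\|^3/12$ if the Hessian is $D_3$-Lipschitz.

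\begin{lemma}[The action telescopes]\label{lem:action}
For every $0\le l\le\min\{n,n'\}$,
\[
|\Xi|\le C\sum_{k=0}^l\beta^k|T_k|+C\beta^l(1+\|y_l\|).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, $L(x_k)-L(x_k')=T_k+\ip{\beta\bar u_k-\bar u_{k-1}}{y_k}$. Also, $\frac12(\|u_k\|^2-\|u_k'\|^2)=\ip{\bar u_k}{y_k-y_{k+1}}$. So the $k$th brackets in $S_l(\xi)$ and $S_l(\xi')$ differ by $T_k-\ip{\bar u_{k-1}}{y_k}+\beta\ip{\bar u_k}{y_{k+1}}$. Summing with weights $\beta^k$ gives
\[
S_l(\xi)-S_l(\xi')+\ip{\bar u_{-1}}{y_0}=\sum_{k<l}\beta^kT_k+\beta^l\Bigl(\ip{\bar u_{l-1}}{y_l}+\frac{L(x_l)-L(x_l')}{1-\beta}\Bigr),
\]
and $|L(x_l)-L(x_l')|\le|T_l|+2\|y_l\|$. Finally, for $k<n$,
\[
S_{k+1}(\xi)-S_k(\xi)=\beta^{k+1}\Bigl(\frac{L(x_{k+1})-L(x_k)}{1-\beta}-\frac12\|u_k\|^2\Bigr),
\]
where $|L(x_{k+1})-L(x_k)|\le2+\Lambda/2$. Hence $|S_n(\xi)-S_l(\xi)|\le C\beta^l$, and likewise for $\xi'$.
\end{proof}

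\begin{lemma}[Interpolation with tolerances]\label{lem:ext}
Let $M>0$. Let $(a_i,f_i,g_i,e_i)$ be a nonempty family in $\R^d\times\R\times\R^d\times(0,\infty)$ such that, for all $i,j$,
\[
f_i-f_j-\tfrac12\ip{g_i+g_j}{a_i-a_j}+\frac{\|g_i-g_j\|^2}{4M}\le\frac M4\|a_i-a_j\|^2+M(e_i^2+e_j^2).
\]
Then there is $\Phi\in C^1(\R^d)$ with $M$-Lipschitz gradient such that $|\Phi(a_i)-f_i|\le Me_i^2$ and $\|\nabla\Phi(a_i)-g_i\|\le3Me_i$ for all $i$.
\end{lemma}

\begin{proof}
Put
\[
p_i^\pm(x)=f_i+\ip{g_i}{x-a_i}\pm\Bigl(\frac M2\|x-a_i\|^2+Me_i^2\Bigr).
\]
Minimizing the quadratic $p_j^+-p_i^-$ shows that the hypothesis says exactly $p_i^-\le p_j^+$ on $\R^d$. Let $W=\inf_jp_j^++\frac M2\|\cdot\|^2$, and let $G$ be its convex envelope. That is, $G(x)$ is the infimum of $\sum_l\alpha_lW(\zeta_l)$ over finite convex combinations $\sum_l\alpha_l\zeta_l=x$. Each $p_i^-+\frac M2\|\cdot\|^2$ is an affine minorant of $W$. So $G$ is finite, hence continuous, and $\Phi:=G-\frac M2\|\cdot\|^2$ satisfies $p_i^-\le\Phi\le p_i^+$.

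As an infimum of quadratics with Hessian $2MI$, the function $W$ satisfies
\[
W(x+t)+W(x-t)-2W(x)\le2M\|t\|^2 .
\]
Translating all the points $\zeta_l$ by $\pm t$ gives the same bound for $G$. Since $G$ is convex, $|\Phi(x+t)+\Phi(x-t)-2\Phi(x)|\le M\|t\|^2$. The mollifications of $\Phi$ thus have Hessians of norm at most $M$, and so $\Phi$ is $C^1$ with $M$-Lipschitz gradient.

The bounds $p_i^-\le\Phi\le p_i^+$ give $|\Phi(a_i)-f_i|\le Me_i^2$. Evaluating them at $a_i+t$ then gives $\ip{\nabla\Phi(a_i)-g_i}{t}\le M\|t\|^2+2Me_i^2$. Maximize over $\|t\|=e_i$.
\end{proof}

\subsection{Conclusion of the Proofs}

To each run $\xi$ attach the data
\[
a_\xi=x_0,\qquad f_\xi=\tfrac12\|x_0\|^2-S_n(\xi),\qquad g_\xi=x_{-1}=x_0+u_{-1}.
\]
Then $f_\xi-f_{\xi'}-\frac12\ip{g_\xi+g_{\xi'}}{y_0}=-\Xi$. So Lemma~\ref{lem:ext} applies as soon as all pairs of runs satisfy
\begin{equation}\label{eq:pair}
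|\Xi|+\frac{\|y_{-1}\|^2}{4M}\le\frac M4\|y_0\|^2+M(e_\xi^2+e_{\xi'}^2).
\end{equation}
In that case, put $L_h=(1-\beta)(\frac12\|\cdot\|^2-\Phi)$. Its GD map is $F_h=\nabla\Phi$, which is $M$-Lipschitz. If $M\ge1$, then $L_h$ represents each run $\xi$ with accuracy $3Me_\xi$.

Lemma~\ref{lem:sep} and $\beta^{m/2}\le B$ give $\sum_{k\le m}\beta^k\|y_k\|^2\le CB^2$ and $\beta^m(1+\|y_m\|)\le CB^2$. By Lemma~\ref{lem:action} with $l=m$,
\[
|\Xi|+\|y_{-1}\|^2\le CB^2 .
\]
Choose $e_\xi=e^{-c\min\{n,N\}/s_0}$ under (W1), and $e_\xi=(n+1)\rho^n$ under (W2). In both cases $B\le\|y_0\|+C\max\{e_\xi,e_{\xi'}\}$, using \eqref{eq:omega} in the first. Hence \eqref{eq:pair} holds for a large constant $M$. This proves Theorem~\ref{th:exact}. Under (W1), $e_\xi\le e^{-cn/s_\beta}+Ce^{-c/\eps}$, which proves Theorem~\ref{th:main}.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{The loss.}
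Fix $0<\eta<\min\{s_\beta,1/4\}$ so small that
\[
s_\beta+3\eta<\Lambda,\qquad c':=\frac{c_\beta+3\eta\,\ell(s_\beta)}{1-2\eta}<c .
\]
Choose a smooth function $q$ with $0\le q'\le1$ that vanishes on $(-\infty,0]$, equals $z-\eta$ for $z\in[2\eta,s_\beta+2\eta]$, and is constant on $[s_\beta+3\eta,\infty)$. Then $0\le q\le s_\beta+2\eta$. Put
\[
L(X,Y)=-(1-\beta)(1-\eta)X+\tfrac12q(\eps X)Y^2,\qquad K=[1-2\eta,1-\eta]\times[-\eps,\eps].
\]
From now on $\eps$ is small, depending on $\beta,c,\eta,q$. In particular $K\subseteq B_1$. The entries of the Hessian are $\frac12\eps^2q''Y^2$, $\eps q'Y$ and $q$. On $\cD$, a shift by an element of $K$ changes the first two by $O(\eps^2)$ and the last by at most $(1-\eta)\eps$. So Assumption~\ref{as} holds. The only third derivative that is not $O(\eps^2)$ is $\partial_{XYY}L=\eps q'$. Hence $\|\nabla^3L\|\le\sqrt3\,\eps+O(\eps^2)\le2\eps$.

\paragraph{A family of trajectories.}
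For $t\in[-(1-\eta),0]$, set $X_n=t+(1-\eta)n$ and $Y_n=\eps$ for all integers $n\le1$. This solves HB, and we continue it forward in $\R^2$. With $q_n=q(\eps X_n)$,
\begin{align*}
X_{n+1}-X_n&=\beta(X_n-X_{n-1})+(1-\beta)(1-\eta)-\tfrac\eps2q'(\eps X_n)Y_n^2,\\
Y_{n+1}-Y_n&=\beta(Y_n-Y_{n-1})-q_nY_n .
\end{align*}
Let $J=J(t)\le\infty$ be the first index with $Y_J\le0$. By induction, for $n<J$ we have $Y_{n+1}\le Y_n\le\eps$ and $X_{n+1}-X_n\in[1-2\eta,1-\eta]$. In particular $q_{n+1}\ge q_n$. For $n<J$, the ratios $\varrho_n=Y_{n+1}/Y_n\le1$ satisfy
\[
\varrho_n=1+\beta-q_n-\beta/\varrho_{n-1},\qquad\varrho_0=1=\lambda(q_0).
\]
As long as $q_n\le s_\beta$, the inequality $\varrho_{n-1}\ge\lambda(q_{n-1})\ge\lambda(q_n)$ implies $\varrho_n\ge\lambda(q_n)>0$. So the first index $n_*$ with $q_{n_*}>s_\beta$ is finite, $n_*<J$, and $\eps X_{n_*}\le s_\beta+\eta+\eps$. The function $\psi=\ell(\min\{q,s_\beta\})$ is nondecreasing and vanishes on $(-\infty,0]$. Hence
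\begin{equation}\label{eq:Ystar}
\ln\frac{\eps}{Y_{n_*}}\le\sum_{n=0}^{n_*-1}\psi(\eps X_n)\le\frac1{(1-2\eta)\eps}\int_0^{s_\beta+\eta+\eps}\psi\le\frac{c'}{\eps}.
\end{equation}
For $n_*\le n<J$, the inequality $\varrho_{n-1}+\beta/\varrho_{n-1}\ge2\sqrt\beta$ gives
\[
\varrho_{n-1}-\varrho_n\ge q_n-s_\beta\ge\min\{\eta,(1-2\eta)\eps(n-n_*)\}.
\]
Since $0<\varrho_n\le1$ for $n<J-1$, we conclude that $J$ is finite and $J-n_*=O(\eps^{-1/2})$.

\paragraph{An exact crossing.}
The trajectory with $t=0$ is the one with $t=-(1-\eta)$ advanced by one step. So the continuous function $t\mapsto\min_{0\le n\le J(0)}Y_n(t)$ is positive at $t=-(1-\eta)$ and nonpositive at $t=0$. Fix a zero $t$ of this function. Then $Y_J=0$ for $J=J(t)$.

The sequence $Z_n=\beta^{-n/2}Y_n$ satisfies
\[
Z_{n+1}+Z_{n-1}=\beta^{-1/2}(1+\beta-q_n)Z_n\le2Z_n\qquad(n_*\le n<J).
\]
It is thus concave on $[n_*,J]$ and vanishes at $J$, so $Z_{J-1}\ge Z_{n_*}/(J-n_*)$. Together with \eqref{eq:Ystar}, this gives
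\[
|Y_{J+1}|=\beta Y_{J-1}\ge\exp\bigl(-c'/\eps-O(\eps^{-1/2})\bigr)\ge e^{-c/\eps}.
\]
All positions up to time $J$ lie in $\cD$, and all steps up to time $J+1$ lie in $K$. The same holds for the mirror trajectory $(X_n,-Y_n)$. The two have the same position at time $J$ and are $2|Y_{J+1}|$ apart at time $J+1$. Their restrictions to the times $J-n,\dots,J+1$ are the required runs.\qed

\medskip
The ratio and continuity arguments above adapt those used for a constant Hessian by \citet[Section~2.2]{CS}.

\section{Proof of Theorem~\ref{th:track}}\label{app:track}

Use the setup of Appendix~\ref{app:main} with (W1). After normalization, $D_3=\eps$. Keep only the runs in $\cU$ of length at least $1/\eps$, so that $m=N$ for every pair. Put $\delta=e^{-c/\eps}$. By \eqref{eq:omega}, $B\le\|y_0\|+C\delta$ and $\beta^N\le C\delta^2$. We will prove
\begin{equation}\label{eq:sharp}
|\Xi|\le C\nu\|y_0\|^2+C\delta^2,\qquad\|y_{-1}\|^2\le(1+C\nu)\|y_0\|^2+C\delta^2 .
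\end{equation}
Then \eqref{eq:pair} holds with $M=1+C'\nu$ and $e_\xi=C'\delta$ for a large constant $C'$, which gives the required $L_h$. The distance $d_j$ on the left of \eqref{eq:track} satisfies $d_0=0$ and $d_{j+1}\le Md_j+C\delta$, which gives \eqref{eq:track}.

\paragraph{Distant endpoints.}
Suppose $\|y_0\|>\nu/\eps$. Then $\|y_0\|\ge1/\nu\ge1$, so $\|y_{-1}\|\le\|y_0\|+2\le(1+2\nu)\|y_0\|$. By \eqref{eq:nu} and \eqref{eq:grad}, $|T_0|\le\nu^3/\eps^2+2\|y_0\|\le3\nu\|y_0\|^2$. Lemma~\ref{lem:action} with $l=0$ now gives $|\Xi|\le C\nu\|y_0\|^2$.

\paragraph{Nearby endpoints.}
Suppose $\|y_0\|\le\nu/\eps$. Since $N+1>s_0/\eps$, Lemma~\ref{lem:sep} gives
\begin{equation}\label{eq:end}
\beta^{N/2}\bigl(\|y_N\|+\|y_{N+1}\|\bigr)\le C(N+1)\tau^NB\le C\eps B .
\end{equation}
We have $\eps\|y_k\|\le\nu+2k\eps\le(2k+1)\nu$, so $|T_k|\le(2k+1)\nu\|y_k\|^2$. Lemma~\ref{lem:sep} yields $\sum_{k\le N}\beta^k|T_k|\le C\nu B^2$, and \eqref{eq:end} yields $\beta^N\|y_N\|\le C\eps B^2$. Lemma~\ref{lem:action} with $l=N$ proves the first bound in \eqref{eq:sharp}.

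For the second bound, note that $\|A_0\|\le1+\beta+\nu+\eps\|y_0\|\le1+\beta+2\nu$. For each eigenvalue $a$ of $A_0$, order the two complex roots of $z^2-az+\beta$ by modulus. The smaller has modulus at most $\sqrt\beta$. The larger has modulus at most $\lambda(-2\nu)\le1+2\nu/(1-\beta)$. Let $P_-$ and $P_+$ be the complex matrices that are diagonal, with these respective entries, in an orthonormal eigenbasis of $A_0$. Then
\[
P_++P_-=A_0,\qquad P_-P_+=\beta I,\qquad\|P_-\|\le\sqrt\beta,\qquad\|P_+\|\le1+C\nu .
\]
By \eqref{eq:lin}, the vectors $p_k=y_{k-1}-P_+y_k$ satisfy $p_k=P_-p_{k+1}+(A_k-A_0)y_k$ for $0\le k\le N$. Lemma~\ref{lem:sep} and \eqref{eq:end} give
\[
\|p_0\|\le\sum_{k=0}^Nk\eps\,\beta^{k/2}\|y_k\|+\beta^{(N+1)/2}\|p_{N+1}\|\le C\eps B .
\]
Hence $\|y_{-1}\|\le(1+C\nu)\|y_0\|+C\eps\delta$. Squaring and using $2\eps\delta\|y_0\|\le\eps^2\|y_0\|^2+\delta^2$ completes the proof of \eqref{eq:sharp}.\qed

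\section{Proof of Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:small}}

We may assume $D_1,D_2>0$. Take $\cU=\cD=\R^d$ and
\[
r=\frac{hD_1}{1-\beta},\qquad\Lambda=1,\qquad\eps=2hD_2,\qquad\rho=\beta^{1/4},\qquad\kappa=\tfrac14(1-\rho)(1-\beta/\rho).
\]
Theorem~\ref{th:exact} applies when $hD_2$ is small in terms of $\beta$. The bound $h\|v\|\le r$ is preserved by \eqref{eq:hb}. For $v^{(0)}=0$, the continuous map $\theta^{(0)}\mapsto\theta^{(n)}$ differs from the identity by at most $nr$, so it is onto by Brouwer's theorem. Thus every $\theta$ is the position at time $0$ of a trajectory that starts at time $-n$ and has steps in $B_r$. A diagonal subsequence as $n\to\infty$ gives a two-sided trajectory through $\theta$. Hence $\cM$ is the whole graph of $V_h$, and \eqref{eq:exact} and \eqref{eq:series} hold on it.

Write $\lambda=\lambda(hD_2)$, and let $y_k$ be the difference of two trajectories in $\cM$ at time $-k$. In \eqref{eq:lin} we have $A_k\succeq(1+\beta-hD_2)I=(\lambda+\beta/\lambda)I$. Therefore
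\[
\lambda\|y_{k+1}\|-\|y_k\|\ge\frac\lambda\beta\bigl(\lambda\|y_k\|-\|y_{k-1}\|\bigr).
\]
Since $\lambda/\beta>1$ and $\|y_k\|$ grows at most linearly, $\lambda\|y_1\|\le\|y_0\|$. So the map $G(\theta)=\theta-hV_h(\theta)$, which gives the previous position on $\cM$, is $\lambda^{-1}$-Lipschitz. It satisfies $G\circ F_h=\mathrm{id}$. For an arbitrary trajectory, put $d_n=v^{(n)}-V_h(\theta^{(n)})$. By \eqref{eq:defect},
\[
hd_{n+1}=G(\theta^{(n+1)})-\theta^{(n)}=G\bigl(F_h(\theta^{(n)})+h\beta d_n\bigr)-G\bigl(F_h(\theta^{(n)})\bigr),
\]
so $\|d_{n+1}\|\le(\beta/\lambda)\|d_n\|$.\qed

\subsection{Proof of Corollary~\ref{cor:valley}}

We use the persistence theorem \citep{Fenichel,HPS} in the following form. Let a compact $C^1$ manifold without boundary be invariant and normally attracting for a $C^1$ diffeomorphism. Then every diffeomorphism that is sufficiently $C^1$-close on a neighborhood has a diffeomorphic invariant $C^1$ manifold, which attracts a neighborhood exponentially. This manifold tends to the original one as the perturbation tends to zero.

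The HB map is a diffeomorphism of $\R^{2d}$. For $\eta=0$, it fixes $Z\times\{0\}$ pointwise. Its normal multipliers are $\beta$ (if $\dim Z>0$) and the roots of $z^2-(1+\beta-s)z+\beta$, where $s$ is a normal eigenvalue of $h\nabla^2L_0$. These $s$ lie in a compact interval $[s',s'']\subset(0,2(1+\beta))$, so the normal multipliers lie uniformly inside the unit disk. The persistence theorem gives the manifold $Z_\eta$.

Choose $\rho$ so close to $1$ that the first number in \eqref{eq:gap} lies in $(0,s')$ and the second exceeds $s''$. Let $\cD$ be an open ball containing $Z$. By continuity, the gap condition holds with a fixed $\kappa$ on a neighborhood $\cU$ of $Z$ for all small $|\eta|$. By uniform continuity of the Hessians on $\cD$, a fixed small $r$ gives $\eps\le c_0\kappa^2$. For small $|\eta|$, the invariant manifold $Z_\eta$ lies in $\cU\times B_{r/h}$, hence in $\cM$.\qed

\subsection{Proof of Corollary~\ref{cor:stable}}

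Normalize $h=r=1$ and $\inf L=0$, so that $\Delta=\kappa/8$ and $D_3=\eps$. Write $\theta_n,v_n$ for the iterates, and put $p_n=v_n+v_{n+1}$, $p_{-1}=0$ and
\[
E_n=L(\theta_n)-\tfrac12\ip{\nabla L(\theta_n)}{v_n}+\tfrac{1+\beta}4\|v_n\|^2 .
\]
The upper bound on the Hessian gives
\[
E_n\ge L(\theta_n-v_n/2)+\tfrac\kappa8\|v_n\|^2\ge\tfrac\kappa8\|v_n\|^2 .
\]
We have $\nabla L(\theta_n)=-\frac{1+\beta}2(v_{n+1}-v_n)-\frac{1-\beta}2p_n$. Combining this with the trapezoidal rule for $L(\theta_{n+1})-L(\theta_n)$ gives
\begin{equation}\label{eq:energy}
E_{n+1}-E_n\le-\frac{1-\beta}4\|p_n\|^2+\frac{\eps}{12}\|v_{n+1}\|^3 .
\end{equation}
For $n\ge1$, let $H_n$ be the average Hessian on the segment $[\theta_{n-1},\theta_n]$. Then
\begin{equation}\label{eq:v}
v_{n+1}+\beta v_{n-1}=\bigl((1+\beta)I-H_n\bigr)v_n,\qquad p_n+\beta p_{n-1}=\bigl(2(1+\beta)I-H_n\bigr)v_n .
\end{equation}
So $\kappa\|v_n\|\le\|p_n\|+\|p_{n-1}\|$, which also holds for $n=0$. It follows that $\|v_{n+1}\|\le\frac2\kappa(\|p_n\|+\|p_{n-1}\|)$, and
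\[
\sum_{j=0}^n\|v_{j+1}\|^2\le\frac{16}{\kappa^2}\sum_{j=0}^n\|p_j\|^2 .
\]

We prove $\|v_n\|\le1$ by induction. Since $L\ge0$ has a $4$-Lipschitz gradient, $\|v_1\|^2=\|\nabla L(\theta_0)\|^2\le8\Delta\le1$. If the bound holds up to $n\ge1$, then \eqref{eq:v} gives $\|v_{n+1}\|\le7$. Summing \eqref{eq:energy},
\[
E_{n+1}\le E_0-\Bigl(\frac{1-\beta}4-\frac{28\eps}{3\kappa^2}\Bigr)\sum_{j=0}^n\|p_j\|^2\le E_0\le\frac\kappa8,
\]
so $\|v_{n+1}\|\le1$.

Now $\|\nabla L(\theta_n)\|\le2$, so $L(\theta_n)\le E_n+1\le2$. Thus the trajectory stays in $\cU=\{L\le2\}$. Let $\theta\in\cU$, and let $w$ be a unit eigenvector of $\nabla^2L(\theta)$ with eigenvalue $-\mu$. For $t>0$,
\[
0\le\tfrac12\bigl[L(\theta+tw)+L(\theta-tw)\bigr]\le2-\tfrac12\mu t^2+\tfrac16\eps t^3 .
\]
Taking $t=\eps^{-1/3}$ gives $\mu\le5\eps^{2/3}\le5\sqrt\eps$. For $\nu=5\sqrt\eps\le1$ we also have $\nu^3/\eps^2\ge2$. Hence \eqref{eq:nu} holds, and Theorem~\ref{th:track} applies with $\Lambda=4$.\qed

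\begin{thebibliography}{99}

\bibitem[Agmon and Nirenberg(1967)]{AN}
S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20 (1967).

\bibitem[Arnaud and Fejoz(2024)]{AF}
M.-C. Arnaud and J.~Fejoz. Invariant submanifolds of conformal symplectic dynamics. \emph{J. \'Ec. polytech. Math.} 11 (2024), 159--185.

\bibitem[Azagra et~al.(2018)]{ALM}
D.~Azagra, E.~Le~Gruyer and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274 (2018). arXiv:1706.02235.

\bibitem[Cattaneo and Shigida(2025)]{CS}
M.~D. Cattaneo and B.~Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483 (version of October 2026).

\bibitem[Cohen et~al.(2021)]{Cohen}
J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR} (2021).

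\bibitem[Fathi and Zavidovique(2010)]{FZ}
A.~Fathi and M.~Zavidovique. Ilmanen's lemma on insertion of $C^{1,1}$ functions. arXiv:1007.3463.

\bibitem[Fenichel(1971)]{Fenichel}
N.~Fenichel. Persistence and smoothness of invariant manifolds for flows. \emph{Indiana Univ. Math. J.} 21 (1971).

\bibitem[Foias et~al.(1988)]{FMT}
C.~Foias, O.~Manley and R.~Temam. Modelling of the interaction of small and large eddies in two dimensional turbulent flows. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 22 (1988).

\bibitem[Hirsch et~al.(1977)]{HPS}
M.~W. Hirsch, C.~C. Pugh and M.~Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.

\bibitem[Huang et~al.(2026)]{HLW}
Y.~Huang, J.~Li and L.~Wang. On the sharpness of the $C^1$-norm threshold for perturbations in the normally hyperbolic invariant manifold theorem---a toy model perspective. arXiv:2608.04862.

\bibitem[Kong et~al.(2026)]{KMW}
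D.~Kong, J.~E. Massetti and L.~Wang. Quantitative persistence and regularity of invariant graphs for dissipative twist maps. arXiv:2610.35068.

\bibitem[Kovachki and Stuart(2021)]{KS}
N.~B. Kovachki and A.~M. Stuart. Continuous time analysis of momentum methods. \emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem[Lu et~al.(2026)]{Lu}
M.~Lu, Z.~Bian, K.~Wen, B.~Wu, S.~Chen, T.~Wang and Z.~Li. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957.

\bibitem[Mar\`o and Sorrentino(2017)]{MS}
S.~Mar\`o and A.~Sorrentino. Aubry--Mather theory for conformally symplectic systems. \emph{Comm. Math. Phys.} 354 (2017). arXiv:1607.02943.

\bibitem[Pinto~de~Moura and Robinson(2010)]{PR}
E.~Pinto~de~Moura and J.~C. Robinson. Log-Lipschitz continuity of the vector field on the attractor of certain parabolic equations. arXiv:1008.4949.

\bibitem[Polyak(1964)]{Polyak}
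B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4 (1964).

\bibitem[Regis and Chewi(2026)]{RC}
E.~Regis and S.~Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358.

\bibitem[Sorrentino and Wang(2025)]{SW}
A.~Sorrentino and L.~Wang. On the destruction of invariant Lagrangian graphs for conformal symplectic twist maps. arXiv:2504.06773.

\bibitem[Zelik(2013)]{Zelik}
S.~Zelik. Inertial manifolds and finite-dimensional reduction for dissipative PDEs. arXiv:1303.4457.

\end{thebibliography}
\end{document}
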